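\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ba}{\bar a}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{Sharp Stability Estimates for Saddle Point Problems\\ with a Nonzero (2,2) Block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For saddle point problems in Hilbert spaces with a vanishing (2,2) block, Krendl, Simoncini and Zulehner found the best lower bound for Babu\v{s}ka's inf-sup constant in terms of Brezzi's constants. We remove the restriction on that block. Our data are Brezzi's constants, an optional lower bound for the real part of the (1,1) block, and a bound for the distance of the (2,2) block from a given nonpositive multiple of the identity. Neither block has to be Hermitian. We determine exactly which data guarantee well-posedness, and for these data we give the best possible bound for the inf-sup constant. The proof rests on a constrained unitary dilation. Dilations also give sharp results for rank-deficient constraints with a semidefinite stabilization, for two different constraint operators with a small (2,2) block, and for spectral gaps of Hermitian problems. We apply the method to stabilized discretizations of a time-periodic Stokes control problem.

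\smallskip
\noindent{\bf Keywords:} Perturbed saddle point problems, Babu\v{s}ka-Brezzi theory, inf-sup constants, unitary dilations, spectral gaps

\smallskip
\noindent{\bf Mathematics Subject Classification (2020):} 65N12, 65F08, 47A20, 15A42
\end{abstract}

\section{Introduction}
\label{intro}

Let $V$ and $Q$ be complex Hilbert spaces, identified with their duals. The subject of this paper is the following problem: Given $f\in V$ and $g\in Q$, find $u\in V$ and $p\in Q$ with
\begin{equation}\label{M}
 \cM\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
 \qquad
 \cM=\begin{bmatrix}A&B^*\\B&-C\end{bmatrix},
\end{equation}
where $A\colon V\to V$, $B\colon V\to Q$ and $C\colon Q\to Q$ are bounded linear operators. The space $V\times Q$ carries the norm $(\|u\|^2+\|p\|^2)^{1/2}$. Stability is measured by Babu\v{s}ka's inf-sup constant $\gamma=1/\|\cM^{-1}\|$, see \cite{babuska}.

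For $C=0$, Brezzi \cite{brezzi} bounded $\gamma$ in terms of three numbers: an upper bound $\ba$ for $\|A\|$, an inf-sup constant $\alpha$ of $A$ on $\ker B$, and an inf-sup constant $\beta$ of $B$. After a refinement in \cite{xu}, the final form of this estimate was found by Krendl, Simoncini and Zulehner \cite[Theorem~1]{ksz}: $\gamma$ is at least the smallest positive root of
\begin{equation}\label{cubic}
 \mu^3-(\ba^2+\beta^2)\mu+\alpha\beta^2=0,
\end{equation}
and this bound is attained.

Penalty methods, stabilized finite elements and reduced optimality systems lead to $C\ne0$, and then Brezzi's conditions alone do not imply well-posedness. Two kinds of additional assumptions are in use. The first is a sign condition on $A$ and $C$, see \cite{arnold}, \cite{bf}, \cite{braess}, \cite{bbf}, and, for the construction of suitable norms, \cite{zulehner}, \cite{hong}. The second is smallness of $C$, see \cite{chz}. Explicit estimates of both kinds for symmetric coercive $C$ were recently given by Farrell, Neilan, Parker and Scott \cite{fnps}. For Hermitian $\cM$ there are also the eigenvalue bounds in \cite{gould} and \cite{veselic}. To our knowledge, the best possible constant for non-Hermitian problems with $C\neq 0$ has not been determined under either kind of assumption.

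We will obtain it for both kinds from one formula. Besides $\ba$, $\alpha$, $\beta$, the formula uses a ball $\|C-\frac12(c_++c_-)I\|\le\frac12(c_+-c_-)$ with $|c_-|\le c_+$, and a lower bound $\delta\in(-\alpha,\alpha]$ for the real part of $A$. If no such bound is available, one puts $\delta=-\alpha$. With $t^+=\max\{t,0\}$ let
\begin{equation}\label{eta}
 \Phi(s,t)=st-\delta(s-t),\qquad
 \eta_\pm(\mu)=\mu+\frac{\ba^2-\mu^2}{\beta^2}\,(\mu\pm c_\pm)^+ .
\end{equation}
Theorem~\ref{main} states that all problems with these data are well-posed if and only if $\Phi(\eta_+(0),\eta_-(0))<\alpha^2$. In that case the least possible value of $\gamma$ is the smallest positive root of
\begin{equation}\label{root}
 \Phi\big(\eta_+(\mu),\eta_-(\mu)\big)=\alpha^2 .
\end{equation}
For $c_\pm=0$ this root is the one given by (\ref{cubic}). For $\delta\ge0$ and Hermitian positive semidefinite $C$ there is no restriction on the size of $C$.

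The proof in \cite{ksz} estimates the norms of the blocks of $\cM^{-1}$ one at a time. Such norms do not record the signs of $A$ and $C$, which are decisive when $C$ is large. We instead extend $A$ to a multiple of a unitary operator on a larger space. By a theorem of Choi and Li \cite{choili} this can be done without losing the bound for the real part, and the estimate then follows from an identity between norms.

Sect.~\ref{general} contains the main theorem. In Sect.~\ref{constraints} the assumptions on $B$ are varied, and Sect.~\ref{Hermitian} extends the eigenvalue bound \cite[Theorem~2]{ksz} for Hermitian problems. An optimal control problem is treated in Sect.~\ref{application}, and some concluding remarks follow.

\section{The general case}
\label{general}

The orthogonal projection onto a closed subspace $Y$ is written $P_Y$. As in \cite{arnold} and \cite{ksz}, let $V_0=\ker B$ and $A_{00}=P_{V_0}A|_{V_0}$. We fix real numbers with
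\[
 0<\alpha\le\ba,\qquad \beta>0,\qquad |\delta|\le\alpha,\qquad |c_-|\le c_+,
\]
and consider the following conditions.
\begin{itemize}
\item[(A1)] $\|A\|\le\ba$.
\item[(A2)] $\|A_{00}v\|\ge\alpha\|v\|$ and $\|A_{00}^*v\|\ge\alpha\|v\|$ for all $v\in V_0$.
\item[(A3)] If $\delta>-\alpha$, then $\Re\ip{Av}{v}\ge\delta\|v\|^2$ for all $v\in V$.
\item[(B)] $\|B^*q\|\ge\beta\|q\|$ for all $q\in Q$.
\item[(C)] $\|C-\frac12(c_++c_-)I\|\le\frac12(c_+-c_-)$.
\end{itemize}
Brezzi's conditions are (A1), (A2) and (B). For $\delta=-\alpha$, condition (A3) is void. Condition (C) means $\|C\|\le c_+$ if $c_-=-c_+$, and it means $c_-I\le C\le c_+I$ if $C$ is Hermitian. All five conditions pass from $\cM$ to $\cM^*$. We will also use that
\begin{equation}\label{large}
 \Phi(s,t)-\alpha^2\ge(s+\alpha)(t-\alpha)\ge0\qquad\text{for } s\ge t\ge\alpha .
\end{equation}

The theorem of Choi and Li \cite{choili} reads as follows: \emph{if $T$ is a contraction on a Hilbert space $V$ with $T+T^*\le\lambda I$ for some real $\lambda$, then there is a unitary operator $S$ on $V\oplus V$ with $P_VS|_V=T$ and $S+S^*\le\lambda I$.} Here $V$ is identified with the first summand. For $\lambda=2$ this is the dilation theorem of Halmos \cite{halmos}. Applying it to $T=-A/\ba$, we obtain from (A1) and (A3) an operator $U=-\ba S$ on $H=V\oplus V$ with
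\begin{equation}\label{U}
 P_VU|_V=A,\qquad U^*U=UU^*=\ba^2I,\qquad U+U^*\ge2\delta I\ \text{ if }\delta>-\alpha .
\end{equation}
Let $W$ be the orthogonal complement of $V_0$ in $H$. The first lemma transfers the information about $A$ from $V_0$ to $W$. Its opening estimate is the one behind \cite[Lemma~1]{ksz}.

\begin{lemma}\label{lem1}
Assume (A1)--(A3). Let $s\ge t\ge0$ and $0\ne z\in W$ satisfy
\[
 \Re\ip{U^*z}{y}\le s\,\Big\|\frac{z-y}2\Big\|^2+t\,\Big\|\frac{z+y}2\Big\|^2
 \qquad\text{for all } y\in W.
\]
Then $\Phi(s,t)\ge\alpha^2$.
\end{lemma}

\begin{proof}
For $v\in V_0$ we have
\[
 \|P_WUv\|^2=\ba^2\|v\|^2-\|A_{00}v\|^2\le(\ba^2-\alpha^2)\|v\|^2 .
\]
The adjoint of $P_WU|_{V_0}$ is $P_{V_0}U^*|_W$, and it has the same norm. Hence $\hat z=P_WU^*z$ satisfies
\begin{equation}\label{transfer}
 \|\hat z\|^2=\ba^2\|z\|^2-\|P_{V_0}U^*z\|^2\ge\alpha^2\|z\|^2 .
\end{equation}
With $r=(s+t)/2$ and $m=(s-t)/2\ge0$ the hypothesis becomes
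\[
 \Re\ip{\hat z+mz}{y}\le\frac r2\big(\|z\|^2+\|y\|^2\big).
\]
Taking the supremum over $y\in W$ with $\|y\|=\|z\|$ gives $\|\hat z+mz\|\le r\|z\|$.

If $\delta>-\alpha$, then $\Re\ip{\hat z}{z}\ge\delta\|z\|^2$ by (\ref{U}). Squaring therefore yields $\alpha^2+2m\delta+m^2\le r^2$, which is the assertion. If $\delta=-\alpha$, the triangle inequality yields $\alpha\le r+m=s$, and $\Phi(s,t)-\alpha^2=(s-\alpha)(t+\alpha)\ge0$.
\end{proof}

The second lemma rewrites (\ref{M}) in terms of $U$. For $0\le\mu<\ba$ we put
\[
 d=\ba^2-\mu^2,\qquad \|(y,q)\|_d^2=\|y\|^2+d\,\|q\|^2\quad\text{for } (y,q)\in H\times Q .
\]
We call a pair $(y,q)$ \emph{admissible} if $P_Vy=B^*q$. This implies $y\in W$ and $\|B^*q\|\le\|y\|$.

\begin{lemma}\label{lem2}
Let $U$ satisfy (\ref{U}), let $x=(u,p)$ solve (\ref{M}), and let $0\le\mu<\ba$. Put
\[
 z=f-Uu,\qquad w=U^*f-\mu^2u .
\]
Then $(z,p)$ is admissible, and for every admissible pair $(y,q)$ we have
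\begin{align}
 \|w\|^2-\mu^2\|z\|^2&=d\,\big(\|f\|^2-\mu^2\|u\|^2\big),\label{id1}\\
 \ip{U^*z}{y}+d\,\ip{Cp}{q}&=\ip wy-d\,\ip gq .\label{id2}
\end{align}
If $\|\cM x\|<\mu\|x\|$, then
\begin{equation}\label{strict}
 \|(w,g)\|_d<\mu\,\|(z,p)\|_d ,
\end{equation}
and, with $y_\pm=(z\mp y)/2$ and $q_\pm=(p\mp q)/2$,
\begin{equation}\label{basic}
 \Re\ip{U^*z}{y}\le\mu\big(\|y_+\|^2+\|y_-\|^2\big)
 +d\Big[\mu\|q_+\|^2+\mu\|q_-\|^2-\Re\ip{Cp}{q}\Big].
\end{equation}
\end{lemma}

\begin{proof}
We have $P_Vz=f-Au=B^*p$. Subtracting the expansions
\begin{align*}
 \|w\|^2&=\ba^2\|f\|^2-2\mu^2\Re\ip f{Uu}+\mu^4\|u\|^2,\\
 \mu^2\|z\|^2&=\mu^2\|f\|^2-2\mu^2\Re\ip f{Uu}+\mu^2\ba^2\|u\|^2
\end{align*}
gives (\ref{id1}). Identity (\ref{id2}) follows from $U^*z=w-du$ and $\ip uy=\ip{Bu}q=\ip{g+Cp}q$. By (\ref{id1}),
\begin{equation}\label{id3}
 \|(w,g)\|_d^2-\mu^2\|(z,p)\|_d^2=d\,\big(\|\cM x\|^2-\mu^2\|x\|^2\big),
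\end{equation}
which proves (\ref{strict}). By Cauchy's inequality, the modulus of the right-hand side of (\ref{id2}) is then at most $\frac\mu2(\|(z,p)\|_d^2+\|(y,q)\|_d^2)$. The parallelogram law gives (\ref{basic}).
\end{proof}

We can now prove the main result. Let $\kappa=\ba/\beta$ and $k_\pm=\eta_\pm(0)=\kappa^2(\pm c_\pm)^+$.

\begin{theorem}\label{main}
Every operator $\cM$ satisfying (A1)--(A3), (B) and (C) is an isomorphism if and only if
\begin{equation}\label{cond}
 \Phi(k_+,k_-)<\alpha^2 .
\end{equation}
If (\ref{cond}) holds, these operators obey the following estimates.
\begin{enumerate}
\item Let $\gopt$ be the smallest positive root of (\ref{root}). Then $\gamma\ge\gopt$. For every choice of the data, equality holds for a real matrix $\cM$ of order at most $6$.
\item Let $\tau$ be the positive root of $(\tau+k_+)(\tau+k_-)=\alpha^2+\delta(k_+-k_-)$. Then, componentwise,
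\[
 \begin{bmatrix}\|u\|\\ \|p\|\end{bmatrix}
 \le\frac1\tau\begin{bmatrix}1&\kappa\\ \kappa&\kappa^2\end{bmatrix}
 \begin{bmatrix}\|f\|\\ \|g\|\end{bmatrix},
\]
and $\gamma\ge\tau/(1+\kappa^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (B), the range of $B^*$ is the orthogonal complement of $V_0$ in $V$. So each $y\in W$ belongs to exactly one admissible pair $(y,q)$, and $\|q\|\le\|y\|/\beta$. This estimate applies in particular to $(z,p)$ and $(y_\pm,q_\pm)$ from Lemma~\ref{lem2}. From (C) we obtain
\begin{equation}\label{Cest}
\begin{aligned}
 -\Re\ip{Cp}q&\le-\frac{c_++c_-}2\Re\ip pq+\frac{c_+-c_-}4\big(\|p\|^2+\|q\|^2\big)\\
 &=c_+\|q_+\|^2-c_-\|q_-\|^2 .
\end{aligned}
\end{equation}

\emph{The lower bound.} Assume (\ref{cond}). On $[0,\ba]$ we have $\eta_+(\mu)\ge\eta_-(\mu)\ge\mu$. By (\ref{large}) and continuity, $\gopt$ exists and lies in $(0,\alpha]$, and
\begin{equation}\label{below}
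 \Phi\big(\eta_+(\mu),\eta_-(\mu)\big)<\alpha^2\qquad\text{for } 0<\mu<\gopt .
\end{equation}
Suppose that $\|\cM x\|<\mu\|x\|$ for such a $\mu$. Then $z\ne0$, since $z=0$ would imply $p=0$, contrary to (\ref{strict}). Inserting (\ref{Cest}) into (\ref{basic}) gives
\begin{align*}
 \Re\ip{U^*z}y&\le\mu\big(\|y_+\|^2+\|y_-\|^2\big)+d(\mu+c_+)\|q_+\|^2+d(\mu-c_-)\|q_-\|^2\\
 &\le\eta_+(\mu)\|y_+\|^2+\eta_-(\mu)\|y_-\|^2
\end{align*}
for all $y\in W$. By Lemma~\ref{lem1} this contradicts (\ref{below}). Hence $\|\cM x\|\ge\gopt\|x\|$ for all $x$. The same holds for $\cM^*$, so $\cM$ is an isomorphism and $\gamma\ge\gopt$.

\emph{The componentwise bounds.} The function $t\mapsto\Phi(t+k_+,t+k_-)$ is strictly increasing for $t\ge0$ and equals $\alpha^2$ at $t=\tau$. By (\ref{large}), $\tau\le\alpha$. We claim that, for every $\mu\in[0,\ba)$,
\begin{equation}\label{zest}
 \tau\|z\|\le\|w\|+d\,\|g\|/\beta .
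\end{equation}
For $z\ne0$ write the right-hand side as $t\|z\|$. Then (\ref{id2}), (\ref{Cest}) and $d\le\ba^2$ give
\[
 \Re\ip{U^*z}y\le t\|z\|\|y\|+k_+\|y_+\|^2+k_-\|y_-\|^2
 \le(t+k_+)\|y_+\|^2+(t+k_-)\|y_-\|^2
\]
for all $y\in W$. Lemma~\ref{lem1} shows $t\ge\tau$, as claimed.

For $\mu=0$ we have $\|w\|=\ba\|f\|$, and (\ref{zest}) yields $\tau\|p\|\le\kappa\|f\|+\kappa^2\|g\|$. If in addition $f=0$, then $\|z\|=\ba\|u\|$, so that $\tau\|u\|\le\kappa\|g\|$. If $g=0$, then (\ref{zest}) and (\ref{id1}) give $\|f\|\ge\mu\|u\|$ for all $\mu\in[0,\tau)$, so that $\tau\|u\|\le\|f\|$. Superposition proves the matrix estimate. The matrix in it has norm $(1+\kappa^2)/\tau$, which gives the bound for $\gamma$.

\emph{Sharpness.} Let $\rho=\sqrt{\alpha^2-\delta^2}$ and $\zeta=\sqrt{\ba^2-\alpha^2}$, and take
\begin{equation}\label{example}
 A=\begin{bmatrix}\delta&0&\rho&\zeta\\0&\delta&\zeta&-\rho\\
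 -\rho&-\zeta&\delta&0\\-\zeta&\rho&0&\delta\end{bmatrix},\qquad
 B=\begin{bmatrix}0&\beta&0&0\\0&0&0&\beta\end{bmatrix},\qquad
 C=\begin{bmatrix}c_+&0\\0&c_-\end{bmatrix}.
\end{equation}
Here $A^TA=\ba^2I$, $A+A^T=2\delta I$ and $A_{00}^TA_{00}=\alpha^2I$, so all five conditions hold. The first column of $\cM$ has norm $\ba$, which settles the case $\gopt=\ba$.

Now let $\mu\in[0,\ba)$ solve (\ref{root}), and write $\eta_\pm=\eta_\pm(\mu)$. Equation (\ref{root}) says $(\eta_++\delta)(\eta_--\delta)=\rho^2$. Hence there is a real vector $p\ne0$ with
\begin{equation}\label{null}
 \begin{bmatrix}\eta_++\delta&\rho\\ \rho&\eta_--\delta\end{bmatrix}
 \begin{bmatrix}p_1\\p_2\end{bmatrix}=0 .
\end{equation}
Put $\Sigma=\diag(1,1,-1,-1,1,-1)$ and $\hat A=\diag(1,1,-1,-1)A$. The matrix $\hat A$ is symmetric, so $\hat A^2=\ba^2I$. With the unit vectors $e_j$ define
\[
 u=-\frac\beta d\,(\hat A+\mu I)(p_1e_2-p_2e_4)\ne0 .
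\]
Then $(\hat A-\mu I)u+\beta(p_1e_2-p_2e_4)=0$. These are the first four rows of $\Sigma\cM x=\mu x$ for $x=(u,p)$. The fifth and sixth rows read
\[
 \beta u_2=(\mu+c_+)p_1,\qquad -\beta u_4=(\mu-c_-)p_2 .
\]
On the other hand, the definition of $u$ and (\ref{null}) give
\begin{equation}\label{u24}
 \beta u_2=\frac{\beta^2}d(\eta_+-\mu)\,p_1,\qquad
 -\beta u_4=\frac{\beta^2}d(\eta_--\mu)\,p_2 .
\end{equation}
So the fifth row always holds, and the sixth holds if $c_-\le\mu$. If $c_->\mu$, then $u_4=0$. In that case we delete the fourth and sixth rows and columns of $\cM$ and $\Sigma$, and the corresponding entries of $x$. The smaller matrix still satisfies the five conditions, and $\Sigma\cM x=\mu x$ holds for it. In both cases $\|\cM x\|=\mu\|x\|$ with $x\ne0$. The choice $\mu=\gopt$ proves that the bound is attained.

\emph{Necessity of (\ref{cond}).} The quantity $\Phi(k_+,k_-)$ depends continuously on $\beta$ and tends to $0$ as $\beta\to\infty$. If (\ref{cond}) fails, it therefore equals $\alpha^2$ for some $\beta'\ge\beta$. The construction above, with $\beta'$ and $\mu=0$, gives a singular matrix satisfying all five conditions.
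\end{proof}

For $c_\pm=0$ we have $\tau=\alpha$, and both parts of \cite[Theorem~1]{ksz} are recovered. Two other cases are worth writing out.

If only $\|C\|\le c$ is known, we take $c_\pm=\pm c$. Then (\ref{cond}) becomes $c<\alpha\beta^2/\ba^2$, we have $\tau=\alpha-\kappa^2c$, and $\gopt$ is the smallest positive root of
\[
 \mu^3+c\mu^2-(\ba^2+\beta^2)\mu+\alpha\beta^2-c\,\ba^2=0 .
\]
For comparison, a perturbation argument based on Brezzi's estimates, cf.~\cite{chz}, needs $c<\alpha\beta^2/(\ba(\ba+\alpha))$. The range in \cite[Theorem~3.1]{fnps} for $C=cI$, without a sign condition on $A$, is $c<\alpha^2\beta^2/(\ba(\ba+\alpha)^2)$.

If $C$ is Hermitian with $0\le C\le cI$, we take $c_-=0$ and $c_+=c$. Then (\ref{cond}) becomes $-\delta\kappa^2c<\alpha^2$, which holds for every $c$ when $\delta\ge0$. With $h(\mu)=\mu(\ba^2+\beta^2-\mu^2)$, equation (\ref{root}) turns into
\[
 h(\mu)^2+c\,(\ba^2-\mu^2)\big(h(\mu)-\delta\beta^2\big)=\alpha^2\beta^4 .
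\]
For $\delta=\alpha$ this reduces on $(0,\alpha]$ to (\ref{cubic}), whatever the size of $c$. As a numerical illustration let $\ba=\beta=1$, $\alpha=1/2$ and $\delta=0$. The root of (\ref{cubic}) is about $0.259$, so subtracting $\|C\|$ from it gives no information for $c\ge0.26$. For $c=1$, Theorem~\ref{main} gives $\gopt\approx0.105$ and $\tau/(1+\kappa^2)\approx0.104$.

\section{More general constraints}
\label{constraints}

\subsection{Rank-deficient constraints}

Lemmas~\ref{lem1} and \ref{lem2} do not use (B). This allows us to treat the situation in which $Q_0=\ker B^*$ is nontrivial and is controlled by $C$. Well-posedness results of this type can be found in \cite{bf} and \cite{bbf}. We determine the best constant under (A1)--(A3).

\begin{theorem}\label{deficient}
Assume (A1)--(A3), and let $\|B^*q\|\ge\beta\|q\|$ for all $q\perp Q_0$. Let $C$ be Hermitian with $0\le C\le cI$ and $\ip{Cq}q\ge\varepsilon\|q\|^2$ on $Q_0$, where $0<\varepsilon<c$ and $-\delta\kappa^2c<\alpha^2$. For $0\le\mu<\varepsilon$ replace $\eta_\pm$ by
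\[
 \eta_-(\mu)=\mu+\frac{\ba^2-\mu^2}{\beta^2}\,\frac{\mu(c-\mu)}{\varepsilon-\mu},\qquad
 \eta_+(\mu)=\max\Big\{\eta_-(\mu),\ \mu+\frac{\ba^2-\mu^2}{\beta^2}(\mu+c)\Big\}.
\]
Then $\cM$ is an isomorphism, and $\gamma$ is at least the smallest positive root of (\ref{root}). For every choice of the data this bound is attained.
\end{theorem}

\begin{proof}
At $\mu=0$ the left-hand side of (\ref{root}) equals $-\delta\kappa^2c<\alpha^2$. The function $\eta_-$ takes the value $\alpha$ in $(0,\alpha]\cap(0,\varepsilon)$: consider $\mu=\alpha$ if $\alpha<\varepsilon$, and $\mu\uparrow\varepsilon$ otherwise. By (\ref{large}), the smallest positive root exists and lies in that set. Let $\mu>0$ be smaller than this root.

Split $q=q_0+q_1$ and $C=[C_{ij}]$ according to $Q=Q_0\oplus Q_0^\perp$. From $C\ge0$ and $C^2\le cC$ we get
\[
 C_{11}\ge C_{10}C_{00}^{-1}C_{01},\qquad C_{01}C_{10}\le C_{00}(cI-C_{00}).
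\]
Let $T=(C_{00}(C_{00}-\mu I))^{-1/2}$. The second inequality gives $\|TC_{01}\|^2\le(c-\varepsilon)/(\varepsilon-\mu)$. Maximizing over $q_0$ and using the first inequality, we find
\begin{equation}\label{short}
\begin{aligned}
 \ip{(\mu I-C)q}q&\le\ip{(\mu I-C_{11}+C_{10}(C_{00}-\mu I)^{-1}C_{01})q_1}{q_1}\\
 &\le\mu\|q_1\|^2+\mu\|TC_{01}q_1\|^2
 \le\frac{\mu(c-\mu)}{\varepsilon-\mu}\,\frac{\|B^*q\|^2}{\beta^2}.
\end{aligned}
\end{equation}

Suppose that $\|\cM x\|<\mu\|x\|$. If $z=0$, then $p\in Q_0$, and (\ref{id2}) with $(y,q)=(0,p)$ gives $\|g\|\ge\varepsilon\|p\|$, contrary to (\ref{strict}). So $z\ne0$. Since $B^*$ has closed range, each $y\in W$ belongs to an admissible pair $(y,q)$. By adding an element of $Q_0$ to $q$ we achieve $q_+\perp Q_0$, and hence $\|q_+\|\le\|y_+\|/\beta$. The bracket in (\ref{basic}) equals
\[
 \ip{(\mu I+C)q_+}{q_+}+\ip{(\mu I-C)q_-}{q_-}.
\]
With (\ref{short}) for $q_-$ it follows that $\Re\ip{U^*z}y\le\eta_+(\mu)\|y_+\|^2+\eta_-(\mu)\|y_-\|^2$. This contradicts Lemma~\ref{lem1}. The argument also applies to $\cM^*$, and the lower bound follows.

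For sharpness let $\mu$ be the root. In (\ref{example}) append a zero row to $B$ and take
\[
 C=\begin{bmatrix}c&0&0\\0&c-\varepsilon&r\\0&r&\varepsilon\end{bmatrix},\qquad r=\sqrt{\varepsilon(c-\varepsilon)} .
\]
The hypotheses hold, and the case $\mu=\ba$ is settled by the first column as before. For $\mu<\ba$ append $-1$ to $\Sigma$, define $p_1$, $p_2$, $u$ as before with the new $\eta_\pm$, and put $p_3=rp_2/(\mu-\varepsilon)$. The seventh row of $\Sigma\cM x=\mu x$ then holds. The sixth becomes $-\beta u_4=\mu(c-\mu)p_2/(\varepsilon-\mu)$, which is true by (\ref{u24}). So is the fifth, if the maximum defining $\eta_+$ is attained by its second entry. Otherwise $\eta_+=\eta_-=\alpha$, and we build the example with $\alpha$ in place of $\delta$, which preserves (A3) and (\ref{root}). Then (\ref{null}) and (\ref{u24}) give $p_1=u_2=0$, and the fifth row holds again.
\end{proof}

\subsection{A coercive leading block}

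If $A$ is coercive on all of $V$, one joint condition on $B$ and $C$ suffices. Conditions of this form are familiar from the Hermitian theory in \cite{zulehner} and \cite{hong}. Here no symmetry is required, and $\|C\|$ does not enter.

\begin{theorem}\label{coercive}
Let $0<\mu<\delta\le\ba$, $\|A\|\le\ba$ and $\Re\ip{Av}v\ge\delta\|v\|^2$ for all $v\in V$. If
\begin{equation}\label{joint}
 \frac{\delta-\mu}{\ba^2-\mu^2}\,\|B^*q\|^2+\Re\ip{Cq}q\ge\mu\|q\|^2\qquad\text{for all } q\in Q,
\end{equation}
then $\cM$ is an isomorphism and $\gamma\ge\mu$.
\end{theorem}

\begin{proof}
Conditions (A1)--(A3) hold with $\alpha=\delta$. If $\|\cM x\|<\mu\|x\|$, then (\ref{id2}) with $(y,q)=(z,p)$, together with (\ref{U}) and (\ref{strict}), gives
\[
 \delta\|z\|^2+d\,\Re\ip{Cp}p<\mu\big(\|z\|^2+d\,\|p\|^2\big).
\]
Since $\|z\|\ge\|B^*p\|$, this contradicts (\ref{joint}). The same reasoning applies to $\cM^*$.
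\end{proof}

In particular, for coercive $A$ and under (B), the bound given by (\ref{cubic}) with $\alpha=\delta$ remains valid for every $C$ with $C+C^*\ge0$.

\subsection{Two different constraint operators}

Problems whose off-diagonal blocks are not adjoint to each other were studied in \cite{nicolaides}, \cite{bcm}, \cite{chz} and \cite{ruas}. For them we have the following counterpart of (\ref{cubic}).

\begin{theorem}\label{two}
Let
\[
 \cM=\begin{bmatrix}A&B_1^*\\B_2&-C\end{bmatrix},\qquad \|A\|\le\ba,\qquad \|C\|\le c,
\]
where $\|B_i^*q\|\ge\beta_i\|q\|$ for all $q\in Q$, with $\beta_i>0$. Put $K_i=\ker B_i$, and assume that $P_{K_1}A|_{K_2}\colon K_2\to K_1$ has an inverse of norm at most $1/\alpha$, where $0<\alpha\le\ba$. If $c<\alpha\beta_1\beta_2/\ba^2$, then $\cM$ is an isomorphism, and $\gamma$ is at least the smallest positive root of
\begin{equation}\label{tworoot}
 \mu\sqrt{(\ba^2+\beta_1^2-\mu^2)(\ba^2+\beta_2^2-\mu^2)}+c\,(\ba^2-\mu^2)=\alpha\beta_1\beta_2 .
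\end{equation}
This bound is attained, and for $c=\alpha\beta_1\beta_2/\ba^2$ the operator can be singular.
\end{theorem}

\begin{proof}
The root lies in $(0,\alpha]$. Let $U$ be as in (\ref{U}) with $\delta=-\alpha$, and let $W_i$ be the orthogonal complement of $K_i$ in $H$. The proof of Lemma~\ref{lem2} now gives $P_Vz=B_1^*p$, so $z\in W_1$. It also gives (\ref{strict}) and (\ref{id3}), and it gives (\ref{id2}) whenever $P_Vy=B_2^*q$. As in (\ref{transfer}), the estimate $\|P_{W_1}U|_{K_2}\|^2\le\ba^2-\alpha^2$ implies $\|P_{W_2}U^*z\|\ge\alpha\|z\|$.

If $\|\cM x\|<\mu\|x\|$ with $\mu<\ba$, then $z\ne0$, and for all $y\in W_2$
\[
 |\ip{U^*z}y|\le\Big[\mu\sqrt{(1+d/\beta_1^2)(1+d/\beta_2^2)}+\frac{cd}{\beta_1\beta_2}\Big]\|z\|\|y\| .
\]
So the bracket is at least $\alpha$, and $\mu$ is not below the root. The operator $\cM^*$ satisfies the hypotheses with the indices exchanged. This proves the lower bound.

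For the last two assertions take $A=\left[\begin{smallmatrix}\alpha&\zeta\\ \zeta&-\alpha\end{smallmatrix}\right]$ with $\zeta=\sqrt{\ba^2-\alpha^2}$, $B_i=[\,0\ \ \beta_i\,]$, $C=c$ and $U=A\oplus A$. The first column of $\cM$ settles the case that the root equals $\ba$. If $\mu\in[0,\ba)$ solves (\ref{tworoot}), put
\[
 t=-\frac{\alpha-cd/(\beta_1\beta_2)}{1+d/\beta_2^2},\qquad u=\frac1d\,(te_2-Ae_2),\qquad p=\frac1{\beta_1}.
\]
Then $z=e_2$, $w=te_2$ and $g=-t/\beta_2$. By (\ref{tworoot}) the left-hand side of (\ref{id3}) vanishes, so $\|\cM x\|=\mu\|x\|$. For $c=\alpha\beta_1\beta_2/\ba^2$ we may take $\mu=0$.
\end{proof}

\section{The Hermitian case}
\label{Hermitian}

We return to (\ref{M}) and assume that $A$ and $C$ are Hermitian. One can then ask which real numbers are excluded from the spectrum of $\cM$. For matrices with $C=0$, $A_{00}$ positive definite and $\lambda_{\min}(A)\le0$, a sharp bound for the positive eigenvalues is given in \cite[Theorem~2]{ksz}, improving on \cite{gould}. A Hermitian dilation removes these restrictions.

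\begin{theorem}\label{herm}
Let $\lambda_-\le\xi_-<\xi_+\le\lambda_+$ and $c_-\le c_+$ be real numbers, and let $\beta>0$. Consider all Hermitian operators $\cM$ with (B),
\[
 \lambda_-I\le A\le\lambda_+I,\qquad c_-I\le C\le c_+I,
\]
and such that $A_{00}$ has no spectrum in $(\xi_-,\xi_+)$. Put $e(\mu)=(\lambda_+-\mu)(\mu-\lambda_-)$. A number $\mu\in(\xi_-,\xi_+)$ belongs to the resolvent set of all these operators if and only if
\begin{equation}\label{gap}
 \beta^2(\xi_--\mu)<e(\mu)(\mu+c_-)\qquad\text{and}\qquad e(\mu)(\mu+c_+)<\beta^2(\xi_+-\mu).
\end{equation}
\end{theorem}

\begin{proof}
On $H=V\oplus V$ let
\[
 \tilde A=\begin{bmatrix}A&e(A)^{1/2}\\ e(A)^{1/2}&(\lambda_-+\lambda_+)I-A\end{bmatrix},\qquad
 \tilde A'=(\lambda_-+\lambda_+)I-\tilde A,\qquad Z=P_W\tilde A'|_W .
\]
Up to an affine change, $\tilde A$ is the standard dilation of a positive contraction to a projection. Multiplying out gives $(\tilde A'-tI)(\tilde A-tI)=-e(t)I$. For $t\in(\xi_-,\xi_+)$, both $\tilde A-tI$ and its block $A_{00}-tI$ are invertible. Hence so is the Schur complement on $W$, and its inverse is
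\[
 P_W(\tilde A-tI)^{-1}|_W=-(Z-tI)/e(t).
\]
Thus $Z$ has no spectrum in $(\xi_-,\xi_+)$.

Assume (\ref{gap}). Define $G\colon W\to Q$ by $B^*Gy=P_Vy$, so that $\|G\|\le1/\beta$ and $G^*Bu=P_Wu$ for $u\in V$. The spectrum of $E=\mu I+e(\mu)G^*(C+\mu I)G$ lies between
\[
 \mu+\frac{e(\mu)}{\beta^2}\min\{\mu+c_-,0\}>\xi_-\qquad\text{and}\qquad
 \mu+\frac{e(\mu)}{\beta^2}\max\{\mu+c_+,0\}<\xi_+ .
\]
Let $t_0$ be the midpoint and $2\ell$ the length of $(\xi_-,\xi_+)$. Then $\|E-t_0I\|<\ell$, while $Z-t_0I$ is bounded below by $\ell$. So $Z-E$ is bounded below.

Now let $(\cM-\mu I)(u,p)=(f,g)$ and $z=f-(\tilde A-\mu I)u$. Then $z\in W$, $p=Gz$, and $(\tilde A'-\mu I)z=(\tilde A'-\mu I)f+e(\mu)u$. Applying $P_W$ and inserting $Bu=g+(C+\mu I)p$ gives
\[
 (Z-E)z=P_W(\tilde A'-\mu I)f+e(\mu)G^*g .
\]
Therefore $z$, and with it $p$ and $u$, are bounded by a constant times $\|f\|+\|g\|$. Being Hermitian and bounded below, $\cM-\mu I$ is invertible.

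Conversely, suppose that the inequality in (\ref{gap}) containing $(\xi,c)=(\xi_-,c_-)$ or $(\xi,c)=(\xi_+,c_+)$ fails. Then $e(\mu)(\mu+c)=b^2(\xi-\mu)$ for some $b\ge\beta$. We add a (2,2) block to the example of \cite[Sect.~3]{ksz}:
\[
 A=\begin{bmatrix}\xi&\sqrt{e(\xi)}\\ \sqrt{e(\xi)}&\lambda_-+\lambda_+-\xi\end{bmatrix},\qquad
 B=\begin{bmatrix}0&b\end{bmatrix},\qquad C=c .
\]
The hypotheses hold, and $\det(\cM-\mu I)=e(\mu)(\mu+c)-b^2(\xi-\mu)=0$.
\end{proof}

For example, let $0\le C\le cI$ and $A_{00}\ge\alpha I$ with $\max\{0,\lambda_-\}<\alpha\le\lambda_+$, and take $\xi_-=\lambda_-$, $\xi_+=\alpha$. A number $\mu$ with $\max\{0,\lambda_-\}<\mu<\alpha$ is then excluded from the spectrum of all such operators exactly if
\[
 (\mu+c)(\mu-\lambda_-)(\mu-\lambda_+)+\beta^2(\alpha-\mu)>0 .
\]
For $c=0$ and $\lambda_-\le0$ this is the cubic of \cite[Theorem~2]{ksz}. For $\lambda_->0$ it gives a further gap to the right of the classical bound $\lambda_-$ of \cite{rusten}.

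\section{Application to an optimal control problem}
\label{application}

In \cite[Sect.~5.2]{ksz}, (\ref{cubic}) is applied to distributed optimal control of the time-periodic Stokes equations, with frequency $\omega\ge0$ and cost parameter $\nu>0$. We allow a pressure stabilization, as is needed for equal-order elements. The discrete state equation is then
\[
 (\mathbf K+i\omega\mathbf M)\mathbf u-\mathbf D^Tp=\mathbf M\mathbf f,\qquad \mathbf D\mathbf u+\mathbf Np=0 .
\]
All matrices are real. The mass matrix $\mathbf M$ is symmetric positive definite, the stiffness matrix $\mathbf K$ and the stabilization matrix $\mathbf N$ are symmetric positive semidefinite, and $\mathbf D$ is the discrete divergence.

We eliminate the control, scale the optimality system as in \cite{ksz}, and order the unknowns as velocity, adjoint velocity, adjoint pressure, pressure. The system matrix has the form (\ref{M}) with
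\[
 A=\sigma_3\otimes\mathbf M+\sqrt\nu\,(\sigma_1\otimes\mathbf K+\omega\,\sigma_2\otimes\mathbf M),\qquad
 B=-\sqrt\nu\,I_2\otimes\mathbf D,\qquad C=\sqrt\nu\,\sigma_1\otimes\mathbf N,
\]
where
\[
 \sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
 \sigma_2=\begin{bmatrix}0&-i\\i&0\end{bmatrix},\qquad
 \sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
For $\mathbf N\ne0$ both $A$ and $C$ are indefinite, and $B$ need not have full rank.

\begin{theorem}
Let $\mathbf P=\mathbf M+\sqrt\nu(\mathbf K+\omega\mathbf M)$, and assume that $\mathbf R=\nu\mathbf D\mathbf P^{-1}\mathbf D^T+\sqrt\nu\,\mathbf N$ is nonsingular. Put $\mathcal P=\diag(\mathbf P,\mathbf P,\mathbf R,\mathbf R)$. Then every eigenvalue $\lambda$ of $\mathcal P^{-1}\cM$ satisfies
\[
 \mu_*\le|\lambda|\le\tfrac12(1+\sqrt5),
\]
where $\mu_*\approx0.3025$ is the smallest positive root of $\mu^3-2\mu+1/\sqrt3=0$.
\end{theorem}

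\begin{proof}
We use the inner products given by $I_2\otimes\mathbf P$ and $I_2\otimes\mathbf R$. Norms, and the operators associated with the blocks, refer to these inner products. With $n(q)=\sqrt\nu\,q^*(I_2\otimes\mathbf N)q$ we have $\|q\|^2=\|B^*q\|^2+n(q)$. Cauchy's inequality, applied to the three terms of $A$, gives $\|A\|\le1$.

Let $\Theta=(\sigma_1+\sigma_2+\sigma_3)/\sqrt3$, which is a multiple of the test matrix used in \cite[Sect.~5]{ksz}. It is Hermitian and unitary, and $\Theta\sigma_j+\sigma_j\Theta=(2/\sqrt3)I_2$. Writing $\Theta$ also for $\Theta\otimes I$, we have
\[
 \begin{bmatrix}\Theta&0\\0&I\end{bmatrix}\cM\begin{bmatrix}I&0\\0&\Theta\end{bmatrix}
 =\begin{bmatrix}\Theta A&B^*\\B&-C\Theta\end{bmatrix}.
\]
The outer factors are unitary in the chosen inner product, so $\gamma$ is unchanged. Moreover,
\[
 \Re\ip{\Theta Av}v=\|v\|^2/\sqrt3,\qquad \Re\ip{C\Theta q}q=n(q)/\sqrt3 .
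\]
For $\delta=1/\sqrt3$ and $\ba=1$ we have $\mu_*<\delta$ and $(\delta-\mu_*)/(1-\mu_*^2)=\mu_*$. So the transformed operator satisfies (\ref{joint}) with $\mu=\mu_*$, and Theorem~\ref{coercive} gives the lower bound. The upper bound follows from
\[
 |x^*\cM x|\le\|u\|^2+2\|u\|\|B^*p\|+n(p)\le\tfrac12(1+\sqrt5)\big(\|u\|^2+\|B^*p\|^2+n(p)\big)
\]
for all $x=(u,p)$.
\end{proof}

The cubic and the upper bound are those obtained in \cite{ksz} for $\mathbf N=0$, where the root is printed as $0.306$. The resulting bound for the number of MINRES iterations therefore holds uniformly in the stabilization, as well as in the mesh size, $\nu$ and $\omega$.

\section{Concluding Remarks}

The cubic (\ref{cubic}) is the case $c_\pm=0$ of equation (\ref{root}), which gives the exact worst case for perturbed saddle point problems under (A1)--(A3), (B) and (C). Sharpness always refers to the stated data, and further information can lead to better bounds. Sect.~\ref{Hermitian} shows how to use symmetry. We have not determined the best constant when a non-Hermitian $A$ is known to be coercive on $\ker B$ and only nonnegative on $V$. Theorems~\ref{main} and \ref{deficient} apply to that class with $\delta=0$, but our extremal examples do not in general belong to it.

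\end{document}
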